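# Learning to Acquire Resources in Competition: A Short Proof of Last-Iterate Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider agents who repeatedly trade a divisible resource under linear price impact, with no prior and only estimates of the impact coefficients. The main theorem of Hossain et al. (2026) bounds how far the agents' last iterates are from being a Bayesian Nash equilibrium (BNE). We give a short, self-contained proof of this bound. The demand reconstruction in the gradient estimator cancels exactly, and what remains is one potential inequality and one application of Cauchy–Schwarz. We also show that the statement needs a correction concerning the norm in the update rule. With the Euclidean norm, the bound holds for finite type spaces but is false for continuous ones. With the $L_2$ norm of the type distribution, or an empirical version that needs no prior, it holds for both.

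## 1 Introduction

Picture several trading desks that return to the same market every morning. Each has private goals for the day, and each moves the prices that the others pay. By evening, a desk knows the price path and has a rough estimate of price impact, but it has not seen its rivals' orders. Can the desks reach an equilibrium from this feedback alone?

Hossain et al. (2026) answer this question in their Theorem 4. Their agents discretize their types, reconstruct aggregate demand from prices, and feed the resulting gradient estimates to the adaptive method of Jordan et al. (2024). Their proof, the only one we know, follows the estimation error through the reconstruction. It then extends the analysis of Jordan et al. to biased gradients and lifts a finite-type result to continuous types.

Most of this work can be avoided. Reconstructing demand inverts the estimated impact matrix, and forming the gradient applies that same matrix again. The estimates therefore affect only the agent's own price impact. This identity gives the error bound and strong monotonicity in a single calculation.

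**Table 1:** Comparison of the two proofs.

| | Hossain et al. (2026) | This work |
|---|---|---|
| Gradient error | Error recursion for reconstructed demand | Exact cancellation |
| Monotonicity | Block diagonalization, then an operator on a function space | A sum of quadratic forms in each realized market |
| Convergence | Extends a lemma and a theorem of Jordan et al., citing them for three estimates | One potential, with all estimates proved |
| Continuous types | Finite-type theorem, then lifting | One Lipschitz inequality |

### 1.1 Our Contribution

- Section 2 recalls the model in matrix form.
- Section 3 states the convergence bound (Theorem 1), and Appendix A proves it. The only outside result used, beyond elementary analysis, is the existence of equilibria in finite-dimensional convex games.
- Section 3 also shows that the original statement, read with the Euclidean norm, is false for continuous types of every dimension (Proposition 1). Theorem 1 covers that norm with the necessary dependence on the rarest bin of types. It recovers the full claimed rate, still without a prior, when bins are weighted by visit counts.

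### 1.2 Additional Related Work

Closest to this paper are Hossain et al. (2026), who supply the model, the algorithm and the target bound, and Jordan et al. (2024), who introduced the randomized step sizes. Our Lemma 2 is a version of the step-size estimates of Jordan et al. The model combines the price impact of Almgren and Chriss (2000) with the position-building games of Chriss (2024) and Kearns and Shi (2025).

More broadly, our potential is the standard one for gradient descent under strong convexity (Hazan et al., 2007). The monotonicity calculation is the familiar one for Cournot games. Ui (2016) treats Bayesian equilibria through monotone variational inequalities, and Zhang et al. (2023) discretize types in aggregative games with a known prior.

Weighting by visit counts is also an established idea. It appears in asynchronous stochastic approximation (Borkar, 1998) and is related to per-coordinate step sizes (Duchi et al., 2011). In games, Zhou et al. (2018) reweight gradients by known or estimated feedback probabilities.

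## 2 Model

**Preliminaries.** There are $n$ agents and $T$ trading periods, and $|\cdot|$ is the Euclidean norm on $\mathbb R^T$. An instance, drawn from a distribution $P$, consists of private types $\theta_1,\dots,\theta_n$ and a market $(f_1,\dots,f_n,p_0,\alpha,\beta,s)$. Each $f_i$ is a concave differentiable value function. The remaining entries are the initial price, the impact coefficients $\alpha>0$ and $\beta\ge0$, and the exogenous demand $s\in\mathbb R^T$.

**Prices and Costs.** Let $W'$ be the $T\times T$ matrix with ones on and below the diagonal and zeros above it. Put $W=W'+W'^\top=I+\mathbf 1\mathbf 1^\top$ and $A=\alpha W'+\beta I$. Trajectories $x_1,\dots,x_n\in\mathbb R^T$ give prices and costs
$$
p(x)=p_0\mathbf 1+A\Big(\sum_j x_j+s\Big),\qquad c_i(x)=\langle p(x),x_i\rangle-f_i(x_i).
$$

**Types and Strategies.** The type space $\Theta_i$ either consists of $m_i$ points of positive probability or is a compact subset of $\mathbb R^{m_i}$. Let $m=\max_i m_i$. As in the covering estimate of Hossain et al., types lie in a unit cube. A different diameter only changes constants.

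Agent $i$ has a nonempty convex set $\mathcal H_i$ of feasible strategies $h:\Theta_i\to\mathbb R^T$, all satisfying
$$
|h(\theta)|\le B,\qquad \|h(\theta)-h(\theta')\|_\infty\le L\|\theta-\theta'\|_\infty .
$$
We call the trajectories $h(\theta)$ *admissible*. On them, $f_i$ is uniformly bounded and $|\nabla f_i|\le U'$. We also assume $|s|\le S$. In bounds, $p_0$ stands for a uniform bound on the absolute initial price.

**Equilibrium.** Write $\ell_i(h)=\mathbb E_P\,c_i(h_1(\theta_1),\dots,h_n(\theta_n))$. A profile $h$ is an *$\varepsilon$-BNE* if $\ell_i(h)\le\ell_i(h_i',h_{-i})+\varepsilon$ for every $i$ and every $h_i'\in\mathcal H_i$.

## 3 Learning without a Common Prior

**Setup and Feedback:** Play lasts $R\ge3$ rounds, each with a fresh instance from $P$. In round $r$, agent $i$ holds a strategy $h_i^r$ and trades $x_i=h_i^r(\theta_i^r)$. The algorithm's random draws are independent of the market, so we make them all in advance. Let $\mathbb E_r$ denote expectation given these draws and the rounds before $r$.

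**Assumption 1 (Feedback).** *After round $r$, agent $i$ sees the prices and obtains estimates $\hat\alpha_i\in[\kappa,\alpha_{\max}]$ and $\hat\beta_i\in[\hat\kappa,\beta_{\max}]$, where $\kappa,\hat\kappa>0$. The true coefficients of the round satisfy $\alpha\le\alpha_{\max}$, $\beta\le\beta_{\max}$ and*
$$
\mathbb E_r|\hat\alpha_i-\alpha|\le\Delta_\alpha,\qquad \mathbb E_r|\hat\beta_i-\beta|\le\Delta_\beta .
$$

The conditioning and the upper bounds on the true coefficients are implicit in the original statement, and its proof uses both. We write $\Delta=\Delta_\alpha+\Delta_\beta$.

**Discretized Strategies:** Put $\delta=1/\log R$. In each $\Theta_i$, take a sup-norm $\delta$-net with at most $k$ points, where $k\le\lceil\log R\rceil^m$. A finite type space serves as its own net. Rounding a type $\theta$ to its nearest net point $\hat\theta$ partitions $\Theta_i$ into *bins* $b$, with probabilities $\pi_{ib}$.

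The agent plays in the convex set $\hat{\mathcal H}_i=\{\theta\mapsto h(\hat\theta):h\in\mathcal H_i\}$. We take this set to be closed, as the update below presupposes. If $v$ is constant on bins, $v(b)$ denotes its value on $b$.

**Estimated Gradient:** The agent reconstructs aggregate demand by
$$
\hat D_0=0,\qquad \hat D_t=\frac{p_t-p_{t-1}+\hat\beta_i\hat D_{t-1}}{\hat\alpha_i+\hat\beta_i}. \tag{1}
$$
It then sets $\hat d=\hat D-x_i$ and computes
$$
g_i=p_0\mathbf 1+\hat\alpha_iWx_i+\hat\alpha_iW'\hat d+\hat\beta_i(2x_i+\hat d)-\nabla f_i(x_i). \tag{2}
$$

> **Algorithm 1** (Hossain et al., 2026), for agent $i$.
>
> Set $z=1/\log(R+10)$ and $a_i^1=1$, and choose $h_i^1\in\hat{\mathcal H}_i$. In each round $r$:
>
> 1. Draw an independent geometric variable $M_i^r$, with $\Pr(M_i^r>j)=(1-z)^j$ for $j=0,1,\dots$
> 2. Set $a_i^{r+1}=\sqrt{1+\max\{M_i^1,\dots,M_i^r\}}$.
> 3. With $g_i^r$ given by (2), choose
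> $$h_i^{r+1}\in\arg\min_{h\in\hat{\mathcal H}_i}\Big\{\langle g_i^r,(h-h_i^r)(\theta_i^r)\rangle+\frac{r+1}{2a_i^{r+1}}\|h-h_i^r\|^2\Big\}.$$

**The Norm in the Update:** Hossain et al. use two norms. They implement the update with the Euclidean norm on tables of bin values, but their strategy spaces and monotonicity constant refer to $L_2(P)$. We treat both, along with an empirical version of the second. In each case the quadratic form $(r/a_i^r)\|v\|^2$ that produces $h_i^r$ is
$$
Q_i^r(v)=\frac1{a_i^r}\sum_b w_{ib}^r\,|v(b)|^2 .
$$
The weights, and a constant $\rho$ used below, are as follows.

| Norm | $w_{ib}^r$ | $\rho$ |
|---|---|---|
| Euclidean | $r$ | $1/\min_{i,b}\pi_{ib}$ |
| $L_2(P)$ | $r\pi_{ib}$ | $1$ |
| Empirical | $1+\#\{r'<r:\theta_i^{r'}\in b\}$ | $1$ |

The second choice requires each agent to know its own type distribution. The other two require no knowledge of $P$.

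**Main Learning Result:** One argument covers all three choices.

**Theorem 1.** *Suppose all agents run Algorithm 1 with one of these norms. Let $\varepsilon\ge0$ be the least number for which $(h_1^R,\dots,h_n^R)$ is an $\varepsilon$-BNE, and put $K=\exp\big(\rho^2/(\kappa\hat\kappa\log R)\big)$. Then*
$$
\mathbb E\,\varepsilon\le C\left(\frac L{\log R}+\sqrt{\frac{k\,(K+\log^2R)\log R}{R}}+\sqrt{(\Delta^2+L\Delta)\log R}\right). \tag{3}
$$
*In particular, whenever $\log R\ge\max\{m,\rho^2/(\kappa\hat\kappa)\}$,*
$$
\mathbb E\,\varepsilon\le C'\left(\frac L{\log R}+\frac{\log^{(m+3)/2}R}{\sqrt R}+(\Delta_\alpha+\Delta_\beta)\Big(1-\frac1R\Big)\log^2R\right). \tag{4}
$$
*Here $C$ and $C'$ are fixed polynomials in $n,T,p_0,B,S,U',\alpha_{\max},\beta_{\max}$ and $1/(\kappa\hat\kappa)$.*

Inequality (4) is the bound in Theorem 4 of Hossain et al. Its condition holds for all large $R$ under the $L_2(P)$ and empirical norms, and also under the Euclidean norm when types are finite. The factor $K$ has a counterpart in their proof, namely $\exp(1/(c^2\log R))$ for the monotonicity constant $c$, which they absorb into the $O(\cdot)$.

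In outline, we first simplify (2) to an expression in the observed prices and the agent's own trade. We then measure the distance to an equilibrium of the discretized game with the forms $Q_i^r$. Once the $a_i^r$ are large enough, strong monotonicity pays for the growth of the weights. Finally, Cauchy–Schwarz turns this potential into a mean distance, which controls every deviation. Appendix A gives the full proof.

The condition on $R$ cannot be dropped.

**Proposition 1.**

*(a) Under the Euclidean norm, for each $m\ge1$ there is a fixed game with type space $[0,1]^m$ and $L=\Delta=0$, and an initialization, for which (4) fails for all large $R$. Specifically, $\mathbb E\,\varepsilon\ge R^{-1/4}/256$ if $m=1$, and $\mathbb E\,\varepsilon\ge1/512$ if $m\ge2$.*

*(b) For each of the three norms, no fixed polynomial $C'$ makes (4) hold for all games and all $R\ge3$.*

Part (b) shows that the original $O(\cdot)$ must be read asymptotically in $R$. Part (a) arises because the Euclidean monotonicity constant shrinks with the bin probabilities, and hence with $R$. The original proof treats it as fixed.

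## 4 Discussion

We close with three comments on the scope of the result.

- **Estimation error.** A squared-distance argument naturally produces a square root of the bias. The original proof omits this root when it passes from squared distance to distance. We obtain the linear term in (4) by using the Lipschitz condition to control how the distance to equilibrium varies across types.

- **Unconditional accuracy.** Suppose the error bounds in Assumption 1 hold only unconditionally. In (9) below, use $|e_i^r(\theta_i^r)|\le2B$ and take full expectations. The proof then runs with $\Gamma=4TB^2\Delta$. Since $\sqrt{\Delta\log R}\le1/\log R+\Delta\log^2R$, we get (4) with $L+1$ in place of $L$.

- **Feasibility.** A rounded strategy need not belong to $\mathcal H_i$. Each $h_i^R$ can be replaced by a member of $\mathcal H_i$ that rounds to it. By Lemma 1(a), this increases $\varepsilon$ by at most $2nG\sqrt T L\delta$, so (3) and (4) also hold for an exactly feasible profile.

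## A Proofs and Details for Section 3

Put
$$
\mu=\kappa/2+\hat\kappa,\qquad G=\sqrt T\,p_0+(T\alpha_{\max}+\beta_{\max})\big((n+1)B+S\big)+U'.
$$
By the AM–GM inequality, $\mu^2\ge2\kappa\hat\kappa$.

**Lemma 1.** *Fix a market and estimates, and let $\xi_i=|\hat\alpha_i-\alpha|+|\hat\beta_i-\beta|$. Let $x,y$ be admissible profiles, let $e=x-y$, and let $g_i$ be the estimate (2) at $x$. Then:*

*(a) $|g_i|\le G$ and $|c_i(x)-c_i(y)|\le G\sum_j|e_j|$.*

*(b) $\sum_i\langle g_i-\nabla_ic_i(y),e_i\rangle\ge\sum_i\big(\mu|e_i|^2-TB\,\xi_i|e_i|\big)$.*

*Proof.* Let $\hat A_i=\hat\alpha_iW'+\hat\beta_iI$. Clearing the denominator in (1) and summing over the first $t$ periods gives $\hat\alpha_i\sum_{l\le t}\hat D_l+\hat\beta_i\hat D_t=p_t-p_0$. That is, $p_0\mathbf 1+\hat A_i\hat D=p(x)$. Formula (2) reads $g_i=p_0\mathbf 1+(\hat A_i+\hat A_i^\top)x_i+\hat A_i(\hat D-x_i)-\nabla f_i(x_i)$. Hence the estimated and true gradients are
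$$
g_i=p(x)+\hat A_i^\top x_i-\nabla f_i(x_i),\qquad \nabla_ic_i(x)=p(x)+A^\top x_i-\nabla f_i(x_i). \tag{5}
$$

(a) The operator norm of $W'$ is at most $T$. So both vectors in (5) have norm at most $G$, as does $\nabla_jc_i=A^\top x_i$ for $j\ne i$. The cost $c_i$ is convex in $x_i$ and affine in every other $x_j$. Changing one trajectory at a time gives the Lipschitz bound.

(b) Let $\bar e=\sum_ie_i$, so that $p(x)-p(y)=A\bar e$. By (5) and concavity of the $f_i$, the left side is at least
$$
\langle A\bar e,\bar e\rangle+\sum_i\langle\hat A_i^\top e_i,e_i\rangle+\sum_i\langle(\hat A_i-A)^\top y_i,e_i\rangle .
$$
Since $W'+W'^\top\succeq I$, the first term is nonnegative and $\langle\hat A_i^\top e_i,e_i\rangle\ge\mu|e_i|^2$. Finally, $|(\hat A_i-A)^\top y_i|\le TB\xi_i$. ∎

**Lemma 2.** *The step sizes and weights have the following properties.*

*(a) $\mathbb E(a_i^R)^2\le2+(1+\log R)/z$. Hence $\bar a:=\mathbb E\,a_i^R=O(\log R)$.*

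*(b) $1+\sum_{r\ge1}\Pr(a_i^{r+1}<\rho/\mu)\le K$.*

*(c) The weight $w_{ib}^1$ and all increments $w_{ib}^{r+1}-w_{ib}^r$ lie in $[0,1]$, and $\mathbb E_r[w_{ib}^{r+1}-w_{ib}^r]\le\rho\pi_{ib}$. If $\pi_{ib}>0$, then $\mathbb E[a_i^R\pi_{ib}/w_{ib}^r]\le\bar a/r$.*

*Proof.* (a) A union bound and comparison with an integral give
$$
\mathbb E\max_{r\le R}M_i^r\le\sum_{j\ge0}\min\{1,Re^{-zj}\}\le1+(1+\log R)/z .
$$

(b) Let $q=\Pr(1+M_i^1\ge\rho^2/\mu^2)$. The left side is at most $\sum_{r\ge0}(1-q)^r=1/q$. Since $z\le1/2$, we have $q\ge(1-z)^{\rho^2/\mu^2}\ge e^{-2z\rho^2/\mu^2}\ge1/K$.

(c) The weights are independent of $a_i^R$. Every claim is then immediate, except the last one for empirical weights. In that case $w_{ib}^r=1+N$ with $N\sim\mathrm{Bin}(r-1,\pi_{ib})$, and
$$
\mathbb E\frac1{1+N}=\int_0^1(1-\pi_{ib}+\pi_{ib}u)^{r-1}\,du\le\frac1{r\pi_{ib}}.\qquad∎
$$

### A.1 Proof of Theorem 1

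A game has a pure Nash equilibrium if its strategy sets are nonempty, compact, convex and finite-dimensional, and each cost is continuous and convex in the player's own strategy (Rosen, 1965, Theorem 1). Let $h^*$ be such an equilibrium for the costs $\ell_i$ on the sets $\hat{\mathcal H}_i$. Differentiating along segments, with dominated convergence justified by Lemma 1(a), gives
$$
\mathbb E_P\big\langle\nabla_ic_i(h^*(\theta)),(h_i-h_i^*)(\theta_i)\big\rangle\ge0\qquad\text{for all }h_i\in\hat{\mathcal H}_i. \tag{6}
$$
Define
$$
e_i^r=h_i^r-h_i^*,\qquad \|e_i^r\|_P^2=\sum_b\pi_{ib}|e_i^r(b)|^2,\qquad \Phi^r=\sum_iQ_i^r(e_i^r).
$$
Sums involving $1/w_{ib}^r$ run over bins of positive probability.

**One round.** Fix $r<R$ and an agent $i$. Let $b$ be the bin of $\theta_i^r$, and let $v=h_i^{r+1}-h_i^r$. The optimality condition of the update, tested against $h_i^*$, is
$$
Q_i^{r+1}(e_i^{r+1})\le Q_i^{r+1}(e_i^r)-2\langle g_i^r,e_i^r(b)+v(b)\rangle-Q_i^{r+1}(v).
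$$
We have $Q_i^{r+1}(v)\ge w_{ib}^r|v(b)|^2/a_i^R$. Completing the square in $v(b)$ therefore gives
$$
Q_i^{r+1}(e_i^{r+1})\le Q_i^{r+1}(e_i^r)-2\langle g_i^r,e_i^r(\theta_i^r)\rangle+G^2a_i^R/w_{ib}^r . \tag{7}
$$
We bound the three terms on the right in turn.

For the first term, $a_i^{r+1}\ge a_i^r\ge1$, so Lemma 2(c) gives
$$
\mathbb E_rQ_i^{r+1}(e_i^r)-Q_i^r(e_i^r)\le\min\Big\{\frac{\rho\|e_i^r\|_P^2}{a_i^{r+1}},\,4kB^2\Big\}\le\mu\|e_i^r\|_P^2+4kB^2\,\mathbb I\{a_i^{r+1}<\rho/\mu\}. \tag{8}
$$

For the second term, any two values of $e_i^r$ differ by at most $2\sqrt TL$, and some value has norm at most $\|e_i^r\|_P$. Thus $|e_i^r(\theta)|\le\|e_i^r\|_P+2\sqrt TL$ for every $\theta$. Apply Lemma 1(b) with $y=h^*(\theta^r)$, and then use (6) and Assumption 1:
$$
\begin{aligned}
-2\,\mathbb E_r\sum_i\langle g_i^r,e_i^r(\theta_i^r)\rangle
&\le\sum_i\Big(-2\mu\|e_i^r\|_P^2+2TB\Delta\big(\|e_i^r\|_P+2\sqrt TL\big)\Big)\\
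&\le\sum_i\big(-\mu\|e_i^r\|_P^2+\Gamma\big),
\end{aligned} \tag{9}
$$
where $\Gamma=(TB\Delta)^2/\mu+4T^{3/2}BL\Delta$.

The third term has expectation $G^2\sum_b\mathbb E[a_i^R\pi_{ib}/w_{ib}^r]\le kG^2\bar a/r$, by Lemma 2(c).

**Summing.** Take expectations in (7) and sum over $i$ and $r<R$. The terms $\mu\|e_i^r\|_P^2$ in (8) and (9) cancel. Using $\Phi^1\le4nkB^2$ and Lemma 2(b), we obtain
$$
\mathbb E\,\Phi^R\le n\big(4kB^2K+kG^2\bar a(1+\log R)+R\,\Gamma\big). \tag{10}
$$

**From the potential to deviations.** Let $d=\sum_{i,b}\pi_{ib}|e_i^R(b)|$. Apply Cauchy–Schwarz jointly to the sum and the expectation, and then Lemma 2(c):
$$
(\mathbb E\,d)^2\le\mathbb E\,\Phi^R\cdot\mathbb E\sum_{i,b}\frac{a_i^R\pi_{ib}^2}{w_{ib}^R}\le\frac{n\bar a}R\,\mathbb E\,\Phi^R . \tag{11}
$$
Any deviation $h_i\in\mathcal H_i$ is pointwise within $\sqrt TL\delta$ of its rounding $\hat h_i\in\hat{\mathcal H}_i$. By Lemma 1(a) and the equilibrium property of $h^*$,
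$$
\ell_i(h^R)\le\ell_i(h^*)+Gd\le\ell_i(\hat h_i,h_{-i}^*)+Gd\le\ell_i(h_i,h_{-i}^R)+2Gd+G\sqrt TL\delta .
$$
Thus $\varepsilon\le2Gd+G\sqrt TL/\log R$. Inequalities (10) and (11) now give (3), because $\bar a=O(\log R)$ and $1/\mu\le1+1/(\kappa\hat\kappa)$.

If $\log R\ge\max\{m,\rho^2/(\kappa\hat\kappa)\}$, then $K\le3$ and $k\le(1+\log R)^m\le3\log^mR$. By the AM–GM inequality,
$$
\sqrt{(\Delta^2+L\Delta)\log R}\le\Delta\sqrt{\log R}+\sqrt{\frac L{\log R}\cdot\Delta\log^2R}\le\frac L{\log R}+2\Delta\log^2R .
$$
Since $1-1/R\ge2/3$, this proves (4). ∎

### A.2 Proof of Proposition 1

Take $n=T=1$, $f_1=0$, $p_0=s=0$ and $\alpha=\beta=\gamma/4$, with exact estimates. Let $\mathcal H_1$ consist of the constant strategies with values $x\in[0,1]$, so that $L=\Delta=0$. The cost is $\gamma x^2/2$, and therefore $\varepsilon=\gamma(x^R)^2/2$.

Start from $x^1=1$, and let $k$ be the exact number of bins. The Euclidean update is
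$$
x^{r+1}=\max\{0,(1-t_r)x^r\},\qquad t_r=\frac{\gamma a^{r+1}}{k(r+1)} .
$$
For large $R$, Lemma 2(a) and Markov's inequality give $a^R\le2\log R$ with probability at least $1/2$. Suppose $\gamma\le k/(2\log R)$. On that event, $t_r\le1/2$ for $r<R$, and $\sum_{r<R}t_r\le2\gamma\log^2R/k$. Since $1-t\ge e^{-2t}$ on $[0,1/2]$,
$$
\mathbb E\,\varepsilon\ge\frac\gamma4\exp\Big(-\frac{8\gamma\log^2R}k\Big). \tag{12}
$$

(a) Let the type be uniform on $[0,1]^m$, and take $\gamma=1/64$. Comparing volumes shows that every $\delta$-net has $k\ge(\tfrac12\log R)^m$ points. For large $R$, the right side of (12) is thus at least $R^{-1/4}/256$ if $m=1$, and at least $e^{-1/2}/256>1/512$ if $m\ge2$.

(b) Take a single type, so that $k=1$ and the three norms coincide. Set $\gamma=1/\log^2R$ and $\kappa=\hat\kappa=\gamma/4$. Then (12) gives $\mathbb E\,\varepsilon\ge e^{-8}/(4\log^2R)$. The right side of (4) is at most a polynomial in $\log R$ divided by $\sqrt R$, which is smaller for large $R$. ∎
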